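\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remk}[thm]{Remark}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\CB}{\mathfrak{CB}}
\DeclareMathOperator{\sgn}{sgn}

\title{On the checkerboard estimator of a multivariate dependence measure:
a short proof of strong consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

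\begin{abstract}
Writing the dependence measure $\zeta^1(\bX,Y)$ of Griessenberger, Junker and
Trutschnig in terms of test functions leads to a one-page proof that its
checkerboard estimator is strongly consistent for every copula. The lower bound
is the law of large numbers for a fixed test function, and the upper bound is
Hoeffding's inequality for finitely many of them. The proof needs neither an
approximation theorem for checkerboards nor a rate for the empirical copula.
For $d$-dimensional $\bX$ and sample size $n$ it works whenever the resolution
$N$ satisfies $N\to\infty$ and $N^d/n\to0$. This extends the admissible range of
$N=\lfloor n^s\rfloor$ from $0<s<\frac1{2d}$ to $0<s<\frac1d$, as those authors
conjectured. We also show that both conditions on $N$ are necessary.
\end{abstract}

\section{Introduction}

Let $\bX=(X_1,\ldots,X_d)$ be a random vector and $Y$ a random variable such that
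$(\bX,Y)$ has a continuous distribution function and copula $A$. Extending the
bivariate construction in \cite{T11}, Griessenberger, Junker and Trutschnig
\cite{GJT} measure how strongly $Y$ depends on $\bX$ by a number
$\zeta^1(\bX,Y)=\zeta^1(A)$, an $L^1$-counterpart of the coefficient of Azadkia and
Chatterjee \cite{AC}. It has the following properties:
\begin{itemize}
\item[(N)] Its values lie in $[0,1]$.
\item[(I)] It vanishes exactly when $\bX$ and $Y$ are independent.
\item[(C)] It equals $1$ exactly when $Y=f(\bX)$ almost surely for some Borel function $f$.
\item[(S)] It is unchanged by strictly monotone transformations of $X_1,\ldots,X_d,Y$.
\item[(IG)] It does not increase when coordinates of $\bX$ are dropped.
\end{itemize}
To estimate $\zeta^1(A)$ from $n$ observations they average the empirical copula
$\hat A_n$ over a grid of mesh $1/N$ and evaluate $\zeta^1$ at the resulting
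checkerboard copula $\CB_N(\hat A_n)$. Their main theorem
\cite[Theorem 6.4]{GJT} says that this estimator converges almost surely to
$\zeta^1(A)$, for every $A$, if $N=\lfloor n^s\rfloor$ with $0<s<\frac1{2d}$.
In \cite[Section 7]{GJT} they conjecture that $0<s<\frac1d$ suffices.

The proof in \cite{GJT} passes through the checkerboard $\CB_N(A)$ of the true
copula. The bias $\zeta^1(\CB_N(A))-\zeta^1(A)$ is handled by a Lipschitz
estimate, a discretization lemma and a chain of estimates for the oscillation of
the conditional distributions within the cells. The random error is reduced to
$N^d\|\hat A_n-A\|_\infty$ and controlled by the law of the iterated logarithm for
the empirical copula \cite{JSV}, which causes the restriction $s<\frac1{2d}$.
The same decomposition is used for $d=1$ in \cite{JGT} and, for uniform
convergence of conditional distribution functions, in \cite{ST}; see \cite{ALFT}
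for related measures. Also for $d=1$, Ansari and Wiesel \cite{AW} obtain
consistency, and rates under a Lipschitz condition, from the theory of adapted
empirical measures. We are not aware of an earlier proof of the conjecture.

In this paper we compare the estimator with $\zeta^1(A)$ directly. The copula
$\CB_N(A)$ never appears, and none of the auxiliary results just listed is needed.
The measure $\zeta^1$ is built from $L^1$-norms, and an $L^1$-norm is a maximum over
test functions. For a lower bound on the estimator it is therefore enough to insert
one continuous test function that is almost optimal for $A$. For an upper bound
we note that the optimal test function of a checkerboard is one of only $2^{N^d}$
sign patterns, and these are too few to fit the noise if $N^d=o(n)$.

The ingredients are classical. The lower bound is the usual argument for lower
semicontinuity of the total variation norm. The union bound over sign patterns is
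the device behind the Bretagnolle--Huber--Carol inequality
\cite[Appendix A.6]{vdVW} and is familiar from the theory of data-dependent
histograms of Lugosi and Nobel \cite{LN,Nobel}, where a sublinear number of cells
is also the relevant condition. Conditioning on the covariates to freeze the
weights of an estimator is standard in nonparametric regression, see \cite{Stone}.
Our contribution is to combine these ideas so that the bias analysis disappears
and the ranks require nothing beyond the univariate Glivenko--Cantelli theorem.

Section 2 fixes the notation. Section 3 records the test function formula and, for
completeness, short proofs of the five properties. Section 4 proves consistency,
using from Section 3 only Lemma \ref{lem:dual}. Section 5 shows that the
conditions on the resolution cannot be weakened.

\section{Notation and preliminaries}

We write $\I=[0,1]$ and $\rho=d+1$, denote Lebesgue measure on $\I$ by $\lambda$,
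measure distances in the maximum norm, and put $\sgn 0:=1$. For $B$ in the family
$\mathcal C^\rho$ of $\rho$-dimensional copulas, $\mu_B$ is the associated
probability measure, $B^d$ is the marginal copula of the first $d$ coordinates,
and the Markov kernel $K_B(\bu,\cdot)$ is the conditional distribution of the last
coordinate given the others. We set
\begin{equation}\label{eq:def}
\phi_B(y):=\int_{\I^d}\big|K_B(\bu,[0,y])-y\big|\,d\mu_{B^d}(\bu),
\qquad \zeta^1(B):=3\int_\I\phi_B(y)\,d\lambda(y).
\end{equation}
Applying to each coordinate of $(\bX,Y)$ its own distribution function gives a
vector $(\bU,V)$ with law $\mu_A$. The quantile functions invert this
transformation almost surely.

\begin{remk}
In \cite{GJT}, $\zeta^1(A)$ is introduced by applying \eqref{eq:def} to the linkage
of $A$, that is, to the law of $(\bW,V)$ with $\bW$ the randomized Rosenblatt
transform of $\bU$. This gives the same number. Indeed, $\bW$ is a function of
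$(\bU,\bR)$ with $\bR$ independent of $(\bU,V)$, and $\bU$ is almost surely a
function of $\bW$ \cite[Section 3]{Rue}. Conditioning the identity
$\Prob(V\le y\mid\bU,\bR)=\Prob(V\le y\mid\bU)$ on $\bW$ therefore yields
$\Prob(V\le y\mid\bW)=\Prob(V\le y\mid\bU)$.
\end{remk}

An \emph{$N$-cell} is a product of intervals from the partition
$[0,\frac1N],(\frac1N,\frac2N],\ldots,(\frac{N-1}N,1]$. In any dimension, the
checkerboard operator $\CB_N$ spreads the mass that a measure gives to each
$N$-cell uniformly over that cell. It is linear, acts on product measures factor by
factor, moves mass by at most $1/N$, and maps copulas to copulas.

Let $(\bX_k,Y_k)$, $k\ge1$, be independent copies of $(\bX,Y)$, with transforms
$(\bU_k,V_k)$. Almost surely there are no ties, and both samples have the same
ranks. Let $\br_k\in\{1,\ldots,n\}^\rho$ be the vector of coordinatewise ranks of
the $k$-th among the first $n$ observations. The empirical (multilinear) copula
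$\hat A_n$ spreads mass $1/n$ uniformly over each of the $n$-cells with upper
corners $\br_1/n,\ldots,\br_n/n$. For a deterministic resolution $N=N(n)$ the
estimator of \cite{GJT} is
\[
\hat\zeta^1_n:=\zeta^1(C_n),\qquad C_n:=\CB_N(\hat A_n).
\]

Besides the strong law of large numbers and the Glivenko--Cantelli theorem we use
two textbook facts. First, the continuous functions are dense in $L^1(\mu)$ for
every Borel probability measure $\mu$ on $\I^d$ \cite[Theorem 3.14]{Rudin}. Second,
Hoeffding's inequality \cite[Theorem 2]{Hoe} states that the average of $n$
independent centered random variables, each confined to an interval of length at
most $1$, exceeds $\varepsilon>0$ with probability at most $e^{-2n\varepsilon^2}$.

\section{The dependence measure $\zeta^1$ and test functions}

A \emph{test function} is a Borel function $g:\I^d\to[-1,1]$. For
$B\in\mathcal C^\rho$ and $y\in\I$ put
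\[
\ell_B(g,y):=\int_{\I^\rho}g(\bu)\big(\ind_{[0,y]}(v)-y\big)\,d\mu_B(\bu,v).
\]
The next lemma is ordinary $L^1$--$L^\infty$ duality. A closely related formula for
$d=1$ appears in \cite[Theorem 3.1(iii)]{Sib}.

\begin{lem}\label{lem:dual}
Every test function satisfies $\ell_B(g,y)\le\phi_B(y)$, with equality for
$g^*:=\sgn(K_B(\cdot,[0,y])-y)$. Moreover, there are continuous test functions
$g_m$ with $\ell_B(g_m,y)\to\phi_B(y)$.
\end{lem}
\begin{proof}
By disintegration, $\ell_B(g,y)=\int g(\bu)(K_B(\bu,[0,y])-y)\,d\mu_{B^d}(\bu)$,
which gives the first assertion. For the second, approximate $g^*$ in
$L^1(\mu_{B^d})$ by continuous functions and truncate them at $\pm1$.
\end{proof}

The following result is \cite[Theorem 5.6]{GJT}. The convexity argument behind (N)
and (C) is well known; compare \cite{T11} and the references in
\cite[Section 5]{AW}.

\begin{thm}\label{thm:prop}
The measure $\zeta^1$ has the properties {\rm(N), (I), (C), (S)} and {\rm(IG)}.
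\end{thm}
\begin{proof}
We may work with $(\bU,V)$. Put $p_y:=K_A(\bU,[0,y])$, so that $\E p_y=y$ and
$\phi_A(y)=\E|p_y-y|$.

(N), (C). For $p\in\I$ and $0<y<1$ we have $|p-y|\le p(1-y)+(1-p)y$, with equality
exactly for $p\in\{0,1\}$. Hence $\phi_A(y)\le2y(1-y)$, which gives (N), and
$\zeta^1(A)=1$ if and only if, for almost every $y$, $p_y\in\{0,1\}$ almost surely.
This holds if $V$ is a function of $\bU$. Conversely, it implies
$\E(\ind_{[0,y]}(V)-p_y)^2=\E[p_y(1-p_y)]=0$ for almost every $y$. By Fubini's
theorem $V$ is then almost surely equal to $\int_\I(1-p_y)\,d\lambda(y)$, a Borel
function of $\bU$.

(I). Under independence $p_y=y$ almost surely, so $\zeta^1(A)=0$. Conversely,
$\zeta^1(A)=0$ implies $A(\cdot,y)=yA^d$ for almost every $y$, and by continuity
for every $y$.

(S). Strictly monotone transformations leave each coordinate of $(\bU,V)$ unchanged
or reflect it about $\frac12$. This preserves the $\sigma$-field generated by
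$\bU$, and reflecting $V$ turns $\phi_A(y)$ into $\phi_A(1-y)$.

(IG). Dropping coordinates restricts the maximum in Lemma \ref{lem:dual} to test
functions that do not depend on them.
\end{proof}

\section{Strong consistency of the estimator for $\zeta^1(\bX,Y)$}

We first read off the contribution of each observation to $C_n$. Write the $n$-cell
with upper corner $\br_k/n$ as $Q_k\times J_k\subseteq\I^d\times\I$, and let
$\alpha_k$ and $\beta_k$ be the images under $\CB_N$ of the uniform distributions
on $Q_k$ and $J_k$. (Their dependence on $n$ is suppressed.) Then
\begin{equation}\label{eq:mix}
\mu_{C_n}=\frac1n\sum_{k=1}^n\alpha_k\otimes\beta_k,
\qquad\text{and in particular}\qquad \frac1n\sum_{k=1}^n\beta_k=\lambda .
\end{equation}
By construction:
\begin{itemize}
\item[(a)] $\alpha_1,\ldots,\alpha_n$ are determined by $\bU_1,\ldots,\bU_n$.
\item[(b)] $\alpha_k$ and $\beta_k$ are concentrated within distance $\delta_n$ of
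$\bU_k$ and $V_k$, respectively, where
\[
\delta_n:=\frac1N+\frac1n+\max_{k\le n}\Big\|\frac{\br_k}n-(\bU_k,V_k)\Big\|_\infty .
\]
\end{itemize}
The entries of $\br_k/n$ are the marginal empirical distribution functions
evaluated at the entries of $(\bU_k,V_k)$. So if $N\to\infty$, the
Glivenko--Cantelli theorem gives $\delta_n\to0$ almost surely.

\begin{thm}\label{thm:main}
Suppose that $(\bX,Y)$ has a continuous distribution function with copula
$A\in\mathcal C^\rho$, and that $N(n)\to\infty$ and $N(n)^d/n\to0$. Then
\[
\lim_{n\to\infty}\hat\zeta^1_n=\zeta^1(A)\qquad\text{almost surely.}
\]
In particular, this holds for $N(n)=\lfloor n^s\rfloor$ with $0<s<\frac1d$.
\end{thm}
\begin{proof}
It suffices to show that $\phi_{C_n}(y)\to\phi_A(y)$ almost surely for each fixed
$y\in\I$. Indeed, $\phi_{C_n}(y)$ is jointly measurable in $y$ and the sample,
because $C_n$ takes finitely many values. By Fubini's theorem we then have, almost
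surely, convergence for almost every $y$, and dominated convergence applies since
$0\le\phi_{C_n}\le1$.

Fix $y$, put $\eta_k:=\ind_{[0,y]}(V_k)-y$, and for a test function $g$ write
\[
\alpha_k(g):=\int g\,d\alpha_k\in[-1,1],\qquad
S_n(g):=\frac1n\sum_{k=1}^n\alpha_k(g)\,\eta_k .
\]
If $|v-V_k|\le\delta_n$ and $\ind_{[0,y]}(v)\ne\ind_{[0,y]}(V_k)$, then
$|v-y|\le\delta_n$. Hence \eqref{eq:mix} and (b) give, for all $g$,
\begin{equation}\label{eq:S}
|\ell_{C_n}(g,y)-S_n(g)|
\le\frac1n\sum_{k=1}^n\big|\beta_k([0,y])-\ind_{[0,y]}(V_k)\big|
\le\frac1n\sum_{k=1}^n\beta_k\big([y-\delta_n,y+\delta_n]\big)\le2\delta_n .
\end{equation}

\emph{Lower bound.} Let $g$ be a continuous test function. By (b) and uniform
continuity, $\max_{k\le n}|\alpha_k(g)-g(\bU_k)|\to0$ almost surely. So the strong
law of large numbers yields $S_n(g)\to\E[g(\bU_1)\eta_1]=\ell_A(g,y)$. By
Lemma \ref{lem:dual} and \eqref{eq:S},
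$\liminf_n\phi_{C_n}(y)\ge\ell_A(g,y)$ almost surely. Letting $g$ run through the
sequence $(g_m)$ that Lemma \ref{lem:dual} provides for $A$, we get
\[
\liminf_{n\to\infty}\phi_{C_n}(y)\ge\phi_A(y)\qquad\text{almost surely.}
\]

\emph{Upper bound.} Let $\mathcal G_N$ be the set of the $2^{N^d}$ functions
$\I^d\to\{-1,1\}$ that are constant on every $N$-cell. The density of $C_n$, and
hence a version of its kernel, depends on $\bu$ only through the cell containing
$\bu$. So the optimal test function $g^*$ for $C_n$ lies in $\mathcal G_N$. Put
$h(\bu):=K_A(\bu,[0,y])-y$. Splitting $\eta_k$ into $h(\bU_k)$ and
$\eta_k-h(\bU_k)$, we obtain from \eqref{eq:S}
\begin{equation}\label{eq:up}
\phi_{C_n}(y)\le2\delta_n+\frac1n\sum_{k=1}^n|h(\bU_k)|+Z_n,\qquad
Z_n:=\max_{g\in\mathcal G_N}\frac1n\sum_{k=1}^n\alpha_k(g)\big(\eta_k-h(\bU_k)\big).
\end{equation}
Fix $g\in\mathcal G_N$ and condition on $\bU_1,\ldots,\bU_n$. The weights
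$\alpha_k(g)$ become constants by (a), and the $V_k$ are independent with laws
$K_A(\bU_k,\cdot)$. The terms $\alpha_k(g)(\eta_k-h(\bU_k))$ are therefore
independent, centered, and confined to intervals of length at most $1$.
Hoeffding's inequality and a union bound over $\mathcal G_N$ give
\[
\Prob(Z_n>\varepsilon)\le2^{N^d}e^{-2n\varepsilon^2}.
\]
Since $N^d=o(n)$, this is summable for every $\varepsilon>0$, and
$\limsup_nZ_n\le0$ almost surely by the Borel--Cantelli lemma. Applying the strong
law to the middle term in \eqref{eq:up}, we conclude that
\[
\limsup_{n\to\infty}\phi_{C_n}(y)\le\E|h(\bU_1)|=\phi_A(y)
\qquad\text{almost surely.}\qedhere
\]
\end{proof}

\begin{remk}
The exponent $s=\frac1{d+1}$ is proposed in \cite[Remark 6.5]{GJT} and is the default
in the accompanying R package \texttt{qmd}. It lies outside $(0,\frac1{2d})$ for
every $d$, but is covered by Theorem \ref{thm:main}.
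\end{remk}

\section{Concluding remarks}

The proof uses $N\to\infty$ only to get $\delta_n\to0$, and $N^d=o(n)$ only in the
union bound. We close by showing that these two conditions describe exactly the
resolutions for which the estimator is consistent for all copulas.

\begin{prop}
If $\hat\zeta^1_n\to\zeta^1(A)$ in probability for every $A\in\mathcal C^\rho$,
then $N(n)\to\infty$ and $N(n)^d/n\to0$.
\end{prop}
\begin{proof}
Recall from the proof of Theorem \ref{thm:prop} that $\phi_{C_n}(y)\le2y(1-y)$. On
$[0,\frac1N]$ the function $\phi_{C_n}$ is linear, so there it is even bounded by
$2y(1-\frac1N)$. Integration gives $\hat\zeta^1_n\le1-N^{-3}$. Consistency at a
copula with $\zeta^1(A)=1$ thus forces $N\to\infty$, and hence $\E\delta_n\to0$.

Now let $A$ be the product copula, and suppose that for some $c>0$ we have
$N^d\ge cn$ for infinitely many $n$. Consider such an $n\ge2$, and let $E_k$ be the
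union of the $N$-cells of positive $\alpha_k$-measure. For $k\ne l$, the sets $E_k$
and $E_l$ can meet only if $\br_k$ and $\br_l$ differ by at most $n/N+1$ in each of
the first $d$ coordinates. The ranks form independent uniform permutations, so this
has probability at most
\[
\Big(\frac{2(n/N+1)}{n-1}\Big)^d\le\Big(\frac4N+\frac4n\Big)^d\le\frac\kappa n,
\qquad\kappa:=\big(4c^{-1/d}+4\big)^d .
\]
Put $m:=\lceil n/\kappa\rceil$, and let $\Gamma$ be the set of those $k\le m$ for
which $E_k$ meets no $E_l$ with $l<k$. Then
$\E|\Gamma|\ge m-\binom m2\frac\kappa n\ge\frac m2\ge\frac n{2\kappa}$.

Fix $y\in\I$. The sets $E_k$, $k\in\Gamma$, are disjoint, so
$g:=\sum_{k\in\Gamma}\sgn(\eta_k)\ind_{E_k}$ is a (random) test function, and
\[
S_n(g)=\frac1n\sum_{k\in\Gamma}\sum_{l=1}^n\alpha_l(E_k)\sgn(\eta_k)\,\eta_l .
\]
The $\eta_l$ are centered, mutually independent, and independent of
$\bU_1,\ldots,\bU_n$. So only the terms with $l=k$ contribute to the mean, and
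$\E S_n(g)=2y(1-y)\,\E|\Gamma|/n\ge y(1-y)/\kappa$. By Lemma \ref{lem:dual} and
\eqref{eq:S}, $\phi_{C_n}(y)\ge S_n(g)-2\delta_n$. Taking expectations and
integrating over $y$ gives $\E\hat\zeta^1_n\ge\frac1{2\kappa}-6\,\E\delta_n$ for
infinitely many $n$. As $0\le\hat\zeta^1_n\le1$, this contradicts convergence in
probability to $\zeta^1(A)=0$.
\end{proof}

\end{document}
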